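\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\MSO}{\ensuremath{\mathit{MSO}_2}}
\newcommand{\F}{\ensuremath{\mathcal{F}_{\varphi,G}}}
\DeclareMathOperator{\sub}{sub}
\DeclareMathOperator{\lw}{lw}
\DeclareMathOperator{\maj}{maj}

\title{Constant OBDD Width Is Decidable And Linear OBDD Size Is Undecidable
For MSO Formulas On Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Courcelle's theorem has a counterpart in knowledge compilation: the models of a
fixed \MSO{} formula on a graph of bounded treewidth have a sentential decision
diagram of linear size. For ordered binary decision diagrams (OBDDs), this holds
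for some formulas and fails for others. We ask whether the two kinds of formulas
can be told apart when the variable order may be chosen freely for each graph.
We show that it is decidable, given a formula and a number $w$, whether its
models have complete OBDDs of constant width on all graphs of treewidth at most
$w$. In contrast, it is undecidable whether they have OBDDs of linear size. This
holds already on trees, and under the promise that the size is either $O(n)$, or
at least $n^{1+\varepsilon}$ for some $\varepsilon>0$ and infinitely many $n$.
The positive result rests on a theorem about integer-valued symmetric submodular
functions that are bounded on the subtrees of a binary tree. Such a function has
a linear order of width within a constant factor of the optimum in which every
subtree occupies a constant number of intervals.
\end{abstract}

\section{Introduction}

By the theorem of \citet{C90}, a property expressed in monadic second order
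logic (\MSO{}) can be tested in linear time on graphs of bounded treewidth. If
the formula has free variables, we may want all of its models, stored in a form
that supports counting, enumeration and further logical operations. The standard
data structure for this purpose is the ordered binary decision diagram (OBDD) of
\citet{B86}.

\citet{KM26} asked whether Courcelle's theorem extends to this task. They
construct sentential decision diagrams of linear size for bounded treewidth, and
OBDDs of constant width, hence of linear size, for bounded pathwidth. Related
bounds for circuits are due to \citet{JS12} and \citet{BS17}. Using a lower
bound of \citet{R14}, Ku\v{c}era and Martinek also exhibit a formula whose OBDDs
are not of linear size on bounded treewidth. The answer for OBDDs thus depends
on the formula, and it does so already on trees. The formula ``$X$ is a color
class of a proper $2$-coloring'' has OBDDs of width three on all trees, whereas
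``$X$ is an independent set'' needs unbounded width \citep{ACMS20}.

We study the question which remains: \emph{given a formula, does Courcelle's
theorem hold for its OBDDs?} There are two natural readings. We can ask for
complete OBDDs of constant width, which is what the construction for pathwidth
provides. Or we can ask only for OBDDs of linear size. We prove that the first
property is decidable for every \MSO{} formula and every bound on the treewidth,
and that the second is undecidable even on trees. In both cases the variable
order is arbitrary. It need not be definable or follow a tree decomposition, and
this freedom is the source of the difficulty.

Earlier classifications concern restricted kinds of formulas. \citet{JS13}
characterize the unions of conjunctive queries which have OBDDs of constant
width on all databases. \citet{ABS16} classify connected unions of conjunctive
queries with inequalities by their OBDD width on instances of unbounded
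treewidth. \citet{ACMS20} relate the OBDD width of monotone CNFs of bounded
arity and degree to their pathwidth. We know of no earlier decision procedure or
undecidability result for the optimal OBDDs of \MSO{} formulas on trees. Other
growth questions about monadic second order logic on trees are decidable,
including the boundedness of fixed points \citep{BOW14} and the polynomial
degree of the number of models \citep{GLN26}. The size of the smallest OBDD
behaves differently.

Our main tool is a dealternation theorem. Results of this kind originate in the
typical sequences of \citet{BK96}. They were formulated by \citet{BP17} for
treewidth and by \citet{KS24} for rankwidth. They say that some optimal
decomposition alternates only a few times with a given one. Applied to linear
orders, the method gives a number of alternations which grows with the width of
the order. This does not suffice for us, because that width is the unknown
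quantity. We remove this dependence and lose only a constant factor in the
width. The closest structural result is that of \citet{BO25}, who describe the
obstructions to bounded linear cliquewidth among graphs of bounded cliquewidth.
We do not list obstructions, but our theorem applies to all integer-valued
symmetric submodular functions, and we use this generality to handle boolean
functions.

Section~\ref{sec:background} fixes the notation and Section~\ref{sec:results}
states the results. In Section~\ref{sec:hessian} we replace the number of
subfunctions with a submodular function. We prove the dealternation theorem in
Section~\ref{sec:dealt} and derive the decision procedure in
Section~\ref{sec:decide}. Undecidability is proved in Section~\ref{sec:undec}.
Sections~\ref{sec:notes} and~\ref{sec:conclusion} give some consequences and
open questions.

\section{Background}\label{sec:background}

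\subsection{Decision Diagrams}

Let $f$ be a boolean function on a set of variables $V$. For $A\subseteq V$, let
$\sub_f(A)$ be the number of distinct functions on $V\setminus A$ which arise
from $f$ by assigning values to $A$. We call them the \emph{subfunctions} after
$A$. A \emph{prefix} of a linear order is any of its initial segments, including
$\emptyset$ and $V$.

The \emph{size} of an OBDD is its number of decision nodes. For an order $\pi$
and a variable $x$, consider the subfunctions after the set of variables
preceding $x$, and let $n_x(f,\pi)$ be the number of those which depend on $x$.
Every OBDD for $f$ respecting $\pi$ has at least $n_x(f,\pi)$ nodes labeled with
$x$, and the reduced one has exactly this many \citep{SW93}. In particular,
$n_x$ does not increase when other variables are replaced with constants.

An OBDD is \emph{complete} if every path from the root to a leaf tests all
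variables. Its \emph{width} is the largest number of nodes on one level, where
the leaves form the last level. The smallest complete OBDD respecting $\pi$ has
$\sub_f(P)$ nodes on the level which follows a prefix $P$. The \emph{OBDD width}
of $f$ is therefore $\min_\pi\max_P\sub_f(P)$.

\subsection{Connectivity Functions}

A function $r$ on subsets is \emph{submodular} if
$r(A\cap B)+r(A\cup B)\le r(A)+r(B)$ for all $A,B$. A \emph{connectivity
function} on a finite set $V$ is a submodular function
$\kappa\colon 2^V\to\mathbb N$ with $\kappa(\emptyset)=0$ and
$\kappa(A)=\kappa(V\setminus A)$. It satisfies
\begin{gather}
\kappa(A\cup B),\ \kappa(A\cap B),\ \kappa(A\setminus B)\le\kappa(A)+\kappa(B),
\label{eq:bool}\\
\kappa(A\cap B)+\kappa(A\setminus B)\le\kappa(A)+2\kappa(B).\label{eq:split}
\end{gather}
For \eqref{eq:split}, combine
$\kappa(A\setminus B)\le\kappa(A\cup B)+\kappa(B)$ with submodularity. The
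\emph{width} of an order of $V$ is the maximum of $\kappa$ over its prefixes,
and $\lw(\kappa)$ is the minimum width of an order. We say that a set $Y$
\emph{splits} $Z$ if $Z$ has elements both inside and outside $Y$.

\subsection{Formulas And Tree Encodings}

We follow the conventions of \citet{KM26}. For an \MSO{} formula $\varphi$ and a
graph $G$, there is a decision variable $[a\in X]$ for each free set variable
$X$ and a decision variable $[x=a]$ for each free object variable $x$, where $a$
ranges over the vertices or the edges according to the sort. The function \F{}
is true exactly on the assignments which encode a model of $\varphi$ in $G$. To
restrict attention to a definable class of graphs, such as trees, we conjoin its
definition to $\varphi$.

In a \emph{binary tree}, there is a root and every node has at most two ordered
children. The \emph{cone} $Y_v$ consists of the node $v$ and all its
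descendants. We use the standard translation of bounded treewidth to trees
\citep{C90,ALS91,B96} in the following form.

\begin{fact}\label{fact:enc}
From $\varphi$ and $w$ one can compute a finite alphabet, a monadic second order
sentence $\mathit{valid}$ and a formula $\theta(X)$ over binary trees labeled
with this alphabet, and a number $q$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item A tree $T$ satisfying $\mathit{valid}$ encodes a graph $G$ of treewidth at
most $w$, and the decision variables are identified with distinct nodes of $T$.
Every such graph has an encoding, computable in linear time.
\item The boolean function $f_T$ defined by $\theta$, which has one variable for
each node of $T$, equals \F{}. It does not depend on the remaining nodes.
\item Every cone $Y$ satisfies $\sub_{f_T}(Y)\le q$.
\end{enumerate}
\end{fact}

Here $q$ is the number of states of a deterministic bottom-up automaton for
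$\theta$. The state at $v$ determines the subfunction after $Y_v$, which
gives~(c).

\emph{Cost monadic logic} extends monadic second order logic with atoms
$|E|\le N$. These atoms must occur positively, and $N$ is a single global
parameter. A sentence is \emph{bounded} if there is one value of $N$ for which it
holds in all finite labeled binary trees.

\begin{fact}[\citealp{CL10}]\label{fact:cost}
It is decidable whether a sentence of cost monadic logic is bounded.
\end{fact}

\section{Our Results}\label{sec:results}

\begin{theorem}\label{thm:width}
There is an algorithm which, given an \MSO{} formula $\varphi$ and a number $w$,
decides whether the OBDD width of \F{} is bounded by a constant over all graphs
$G$ of treewidth at most $w$. If it is, the algorithm outputs a number $b$ and a
polynomial time procedure which builds a complete OBDD for \F{} of width at most
$b$ from any such graph.
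\end{theorem}

\begin{theorem}\label{thm:size}
There is a constant $d$ such that from an instance of the Post correspondence
problem one can compute an \MSO{} formula $\varphi(X)$ with one free vertex set
variable and the following properties.
\begin{enumerate}[label=(\alph*)]
\item If the instance has no solution, then for every graph $G$ the function
\F{} has an OBDD in which each variable labels at most $d$ nodes.
\item If the instance has a solution, then there are $\varepsilon>0$ and
infinitely many trees $G$ for which every OBDD for \F{} has size at least
$|V(G)|^{1+\varepsilon}$.
\end{enumerate}
Hence it is undecidable whether a formula has OBDDs of linear size on trees, and
likewise on graphs of treewidth at most $w$ for each fixed $w\ge1$.
\end{theorem}

Theorem~\ref{thm:width} relies on the following statement, which does not
mention logic or decision diagrams.

\begin{theorem}\label{thm:dealt}
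For every $k$ one can compute a number $c$ with the following property. Let
$\kappa$ be a connectivity function on the nodes of a binary tree such that
$\kappa(Y)\le k$ for every cone $Y$. Then the nodes have an order of width at
most $c\cdot\lw(\kappa)$ in which every cone is a union of at most $c$
intervals.
\end{theorem}

The point is that $c$ does not depend on $\lw(\kappa)$. The orders in
Theorem~\ref{thm:dealt} can thus be described by a fixed finite set of labels,
and a single sentence of cost monadic logic can quantify over all of them. To
apply the theorem, we first need a connectivity function which is large exactly
when $\sub_f$ is large.

The proof of Theorem~\ref{thm:size} is independent of these arguments. We show
that the cost of reading a variable in more than one node multiplies under
composition of functions. We then build functions for which avoiding this cost
forces the variable order to traverse two words in parallel and to find a
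position in which they differ.

\section{From Subfunctions To A Connectivity Function}\label{sec:hessian}

Let $f$ be a boolean function on $V$ and let $p$ be the real multilinear
polynomial which agrees with $f$ on $\{0,1\}^V$. Let
$H=(\partial_x\partial_y p)_{x,y\in V}$ be its Hessian. We define $\lambda_f(A)$
as the rank of the submatrix $H[A,V\setminus A]$ over the field of rational
functions. Equivalently, it is the maximum rank of this submatrix at a real
point. Since $H$ is symmetric, $\lambda_f$ is a cut-rank function, and thus a
connectivity function \citep{OS06}. Second derivatives have been used for
related purposes in algebraic complexity, by \citet{MR04} for lower bounds and
by \citet{SV10} for finding variable disjoint factors.

\begin{lemma}\label{lem:hessian}
For every $A\subseteq V$ we have
$\lambda_f(A)\le\sub_f(A)\le 2^{2^{2^{\lambda_f(A)}}}$.
\end{lemma}

\begin{proof}
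Let $B=V\setminus A$ and $\lambda=\lambda_f(A)$. Consider the map
$\Phi(a)=p(a,\cdot)$ from $\mathbb R^A$ to the space of multilinear polynomials
on $B$. Let $\rho$ be the dimension of the span of its image. By multilinearity,
this space is spanned by the values of $\Phi$ on $\{0,1\}^A$. So $\rho$ is the
real rank of the zero-one matrix whose rows are the subfunctions after $A$, and
$\rho\le\sub_f(A)\le2^\rho$. We can write $p(a,b)=\sum_{i\le\rho}u_i(a)v_i(b)$,
which expresses $H[A,B]$ as a sum of $\rho$ matrices of rank at most one. Hence
$\lambda\le\rho$. It remains to show $\rho\le2^{2^\lambda}$.

Let $\delta$ be the maximum rank of the derivative of $\Phi$. Choose a point at
which this derivative has rank $\delta$ and $H[A,B]$ has rank $\lambda$.
Translations preserve multilinearity, so we may assume that this point is the
origin.

We first show $\rho\le2^\delta$. Choose $I\subseteq A$ of size $\delta$ such
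that the vectors $\partial_x\Phi(0)$, $x\in I$, are independent. By the constant
rank theorem, $\Phi$ maps some neighborhood of $0$ into $\Phi(\mathbb R^I)$. By
multilinearity, this set spans a space of dimension at most $2^\delta$. A
polynomial map which sends an open set into a subspace has its whole image in
that subspace. So $\rho\le2^\delta$.

We now show $\delta\le2^\lambda$. Let $Q$ be the span of the polynomials
$\partial_xp(0,\cdot)$, $x\in A$, which has dimension $\delta$. Let
$W\subseteq\mathbb R^B$ be the kernel of $H[A,B]$ at the origin, and choose
$J\subseteq B$ of size $\lambda$ with $\mathbb R^B=\mathbb R^J\oplus W$.
Multilinear polynomials on $J$ form a space of dimension $2^\lambda$. It thus
suffices to prove that no nonzero $g\in Q$ vanishes on $\mathbb R^J$.

This is clear if $g(0)\ne0$. Otherwise, let $g^*$ be the nonzero homogeneous
component of $g$ of the least degree $s\ge1$. Fix $z\in W$ and
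$b\in\mathbb R^B$. The matrix $H[A,B](0,tb)$ has rank $\lambda$ for all small
$t$, so its kernel contains vectors $z_t$ with $z_t\to z$ as $t\to0$. The
gradient $\nabla g(tb)$ is a linear combination of the rows of this matrix, and
thus $\nabla g(tb)\cdot z_t=0$. Dividing by $t^{s-1}$ and taking the limit gives
$\nabla g^*(b)\cdot z=0$. So $g^*$ is invariant under translations by $W$. Being
nonzero, it does not vanish on $\mathbb R^J$. Restriction to a subspace
preserves homogeneous components, so $g$ does not vanish there either.
\end{proof}

\section{Orders With Few Alternations}\label{sec:dealt}

In this section we prove Theorem~\ref{thm:dealt}. We fix $k$ and a binary tree
with node set $V$. A quantity is \emph{bounded} if it is at most a computable
function of $k$.

The order is built by repeatedly cutting a set into an ordered sequence of
parts. Each step decreases the optimal width of the parts, which limits the
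depth of the recursion. Whenever a step distributes a cone over several parts,
it also decreases the connectivity of that cone in each of them. A cone can
therefore be affected only boundedly many times, however deep the recursion is.

\subsection{Systems And Minors}

\begin{definition}
A \emph{system} is a pair $M=(X,r)$, where $\emptyset\neq X\subseteq V$ and
$r\colon2^X\to\mathbb Z$ is submodular with $r(\emptyset)=0$, such that the
connectivity function
\[
\kappa_M(A)=r(A\cap X)+r(X\setminus A)-r(X)\qquad(A\subseteq V)
\]
is at most $k$ on every cone. We write $\lw(M)$ for the minimum width of an
order of $X$ with respect to $\kappa_M$. For nonempty $Z\subseteq X$ and
$C\subseteq X\setminus Z$, the \emph{minor of $M$ on $Z$ with context $C$} has
ground set $Z$ and the function $A\mapsto r(A\cup C)-r(C)$.
\end{definition}

A minor of a minor is a minor. Part (a) of the next lemma shows that minors are
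systems.

\begin{lemma}\label{lem:minor}
Let $M=(X,r)$ be a system and let $M'$ be a minor of $M$ on $Z$.
\begin{enumerate}[label=(\alph*)]
\item We have $\kappa_{M'}\le\kappa_M$.
\item The difference $\kappa_M-\kappa_{M'}$ is nondecreasing on subsets of $Z$.
In particular, $\kappa_M(A)\le\kappa_{M'}(A)+\kappa_M(Z)$ for $A\subseteq Z$.
\item For disjoint nonempty sets $Z_1,\dots,Z_m\subseteq X$, there are minors
$M_i$ on $Z_i$ with $\sum_i\kappa_{M_i}\le\kappa_M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M_1$ be the minor on a set $C$ with empty context, and let $M_2$ be the
minor on $X\setminus C$ with context $C$. For $A\subseteq X$, add the inequality
$r(A\cap C)+r(A\cup C)-r(C)\le r(A)$ to the same inequality for $X\setminus A$.
This gives $\kappa_{M_1}+\kappa_{M_2}\le\kappa_M$. Repeated application proves
(a) and (c).

For (b), let $C$ be the context of $M'$. Up to an additive constant,
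$\kappa_M(A)-\kappa_{M'}(A)$ equals
\[
\bigl[r(A)-r(A\cup C)\bigr]+\bigl[r(X\setminus A)-r((C\cup Z)\setminus A)\bigr].
\]
Both brackets are nondecreasing in $A\subseteq Z$ by submodularity. The last
assertion follows from $\kappa_{M'}(Z)=0$.
\end{proof}

By \eqref{eq:bool}, the subsets of $X$ on which $\kappa_M$ vanishes form a
boolean algebra. Its atoms are the \emph{components} of $M$, and $M$ is
\emph{connected} if it has only one. By \eqref{eq:bool} and \eqref{eq:split}, we
have $\kappa_M(A)=\sum_Z\kappa_M(A\cap Z)$, where $Z$ runs over the components.
By Lemma~\ref{lem:minor}, a minor $M'$ on a component $Z$ satisfies
$\kappa_{M'}(A)=\kappa_M(A\cap Z)$, and so it is connected.

\subsection{Tame Partitions}

Let $(X_1,\dots,X_m)$ be an ordered partition of a subset of $X$ into nonempty
parts. Its \emph{prefixes} are the sets $P_i=X_1\cup\dots\cup X_i$ for
$0\le i\le m$, and its \emph{width} is $\max_i\kappa_M(P_i)$. An index $i$ with
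$1\le i<m$ is a \emph{border} of a set $Y$ if $Y$ splits $X_i\cup X_{i+1}$. The
borders divide the sequence of parts into \emph{runs}. Each run is contained in
$Y$, is disjoint from $Y$, or consists of a single part.

The partition is \emph{tame} if its width is bounded and every cone has a
bounded number of borders. If every part of a tame partition is replaced with a
tame partition of that part, the result is tame. Indeed, its width is bounded by
\eqref{eq:bool}. New borders of a cone occur only inside the parts which it
splits, and each of these is a run. We use two kinds of tame partitions.

\paragraph{Cutting along paths}
Let $R$ be the union of $s\ge1$ paths from the root to leaves, where $s$ is
bounded. The \emph{cells} of $R$ are the singletons of nodes in $R$ and the
maximal cones disjoint from $R$. Each cell $L$ has $\kappa_M(L)\le3k$. List the
cells depth first, taking a node, then the cone of its child outside $R$ if there
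is one, and then its children in $R$. At any moment, the unlisted nodes form a
union of at most $s+1$ cones. Every cone lies inside one cell or is a union of
consecutive cells. Hence, if $Z\subseteq X$ and $\kappa_M(Z)$ is bounded, the
nonempty intersections of $Z$ with the cells form a tame partition of $Z$.

\paragraph{Listing components}
Let $M'$ be a minor on a set $L$ for which $\kappa_M(L)$ is bounded. Take any
family of components of $M'$ and sort them by their first nodes in the preorder
of the tree. By Lemma~\ref{lem:minor}(b), every prefix has connectivity at most
$\kappa_M(L)$. A cone $Y$ splits at most $\kappa_{M'}(Y)\le k$ components, and
it is an interval of the preorder. So it has at most $2k+2$ borders, and the
partition is tame.

\subsection{Decreasing The Width}

Let $M=(X,r)$ be a system with $\lw(M)=h\ge1$, and write $\kappa$ for
$\kappa_M$. We call $Z\subseteq X$ \emph{low} if every minor $M'$ of $M$ on a
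subset of $Z$ has $\lw(M')<h$. Singletons are low, and so are subsets of low
sets. The next proof uses the uncrossing argument for linked decompositions of
\citet{GGW02}.

\begin{lemma}\label{lem:low}
The set $X$ has an ordered partition of bounded width into low sets.
\end{lemma}

\begin{proof}
Call a set \emph{light} if $\kappa$ is at most $5k$ on it. Among the orders of
$X$ of width $h$, choose one with the largest number of light prefixes. Cutting
it at these prefixes gives a partition of width at most $5k$. Consider a part
$Z=P''\setminus P'$, where $P'$ and $P''$ are consecutive light prefixes. Call a
node $v$ \emph{high} if $\kappa(P\cap Y_v)\ge h$ for some prefix $P$ strictly
between $P'$ and $P''$. Since $\kappa(P)\le h$, inequality \eqref{eq:split} then
gives $\kappa(P\setminus Y_v)\le2k$.

We claim that no two high nodes have disjoint cones. Suppose that $Y_1$ and
$Y_2$ are such cones, with witnesses $P_1\subseteq P_2$. Then
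$P_2\cap Y_1=(P_2\setminus Y_2)\cap Y_1$ has connectivity at most $3k$. So the
set $(P_1\setminus Y_1)\cup(P_2\cap Y_1)$ is light, and it lies between $P_1$
and $P_2$. Let $Q$ minimize $\kappa$ subject to $P_1\subseteq Q\subseteq P_2$.
It is light, so it is not a prefix.

Reorder $P_2\setminus P_1$ so that the elements of $Q$ come first, keeping the
relative order inside and outside $Q$. Every new prefix has the form $P\cap Q$
or $P\cup Q$ for an old prefix $P$ between $P_1$ and $P_2$. By the choice of
$Q$, both sets have connectivity at least $\kappa(Q)$. By submodularity, both
therefore have connectivity at most $\kappa(P)$. The new order has width at most
$h$, keeps all light prefixes and gains the light prefix $Q$. This contradiction
proves the claim.

The high nodes thus lie on one path from the root to a leaf. We have
$\kappa(Z)\le10k$, so we can cut $Z$ along this path. Each resulting part is a
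singleton or has the form $Z\cap Y_v$, where $v$ is not high. Let $M'$ be a
minor on a subset of $Z\cap Y_v$. Every prefix $P$ strictly between $P'$ and
$P''$ satisfies $\kappa_{M'}(P)=\kappa_{M'}(P\cap Y_v)\le\kappa(P\cap Y_v)<h$,
and all other prefixes satisfy $\kappa_{M'}(P)=0$. So $Z\cap Y_v$ is low.
Treating every part $Z$ in this way gives the required partition.
\end{proof}

The next step is the classical exchange argument of \citet{BK96} and
\citet{BP17}. We can afford it here because the width of the partition is
already bounded in terms of $k$.

\begin{lemma}\label{lem:tame}
The set $X$ has a tame partition into low sets.
\end{lemma}

\begin{proof}
Let $K$ be the bound from Lemma~\ref{lem:low}. Among the ordered partitions of
$X$ into low sets of width at most $K$, choose one with the largest number of
parts. Subject to this, minimize the sum over all cones of the number of
borders. Fix a cone $Y$ and define
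\[
a_i=\kappa(P_i\cap Y),\qquad b_j=\kappa(P_j\setminus Y),\qquad
P_{i,j}=(P_i\cap Y)\cup(P_j\setminus Y).
\]
Then $0\le a_i\le K+k$. By submodularity,
$\Delta(i,j)=a_i+b_j-\kappa(P_{i,j})$ is nondecreasing in each argument, so it
lies between $0$ and $2\kappa(Y)\le2k$. The indices therefore fall into at most
$2k+1$ ranges on which $\Delta(i,i)$ is constant. It suffices to bound the
number of borders in the interior of one range. For $i,j$ in this range we have
\begin{equation}\label{eq:additive}
\kappa(P_{i,j})=a_i+b_j-\Delta
\end{equation}
with a fixed number $\Delta$.

If $i-1$ and $i$ are in the range, then $Y$ does not split $X_i$. Indeed,
\eqref{eq:additive} gives $\kappa(P_{i-1,i})+\kappa(P_{i,i-1})\le2K$. If $Y$
split $X_i$, one of these two sets could be inserted as a new prefix, contrary
to the maximality of the number of parts.

Let $\mathcal B$ be the set of borders of $Y$ in the interior of the range. The
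runs between consecutive elements of $\mathcal B$ are alternately inside and
outside $Y$. We claim that there are no $s<t$ in $\mathcal B$ such that
$|\mathcal B\cap[s,t]|\ge4$, one of $s,t$ minimizes $a$ on
$\mathcal B\cap[s,t]$, and the other minimizes $b$ on this set.

Suppose that $s$ minimizes $a$ and $t$ minimizes $b$. The other case is
symmetric. Reorder $X_{s+1},\dots,X_t$ so that the parts outside $Y$ come first,
keeping the relative order on each side. If $X_j$ is outside $Y$, the new prefix
ending with it is $P_{s,j}$. Here $a_j=a_i\ge a_s$, where $i$ is the first
element of $\mathcal B$ with $i\ge j$. So $\kappa(P_{s,j})\le\kappa(P_j)$ by
\eqref{eq:additive}. If $X_j$ is inside $Y$, the new prefix is $P_{j,t}$, and
$\kappa(P_{j,t})\le\kappa(P_j)$ in the same way. The width stays at most $K$,
and the number of borders of $Y$ in $[s,t]$ drops to at most three.

No other cone $Y'$ gains borders. To see this, note that two cones are nested or
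disjoint, and that complementation does not change borders. So we may assume
$Y'\subseteq Y$. We have only permuted whole runs of $Y$, and only the junctions
between runs need to be checked. Before the change, each of these junctions is
adjacent to exactly one end of a run inside $Y$. It is a border of $Y'$ if and
only if the part at this end meets $Y'$. After the change, every border of $Y'$
at a junction is adjacent to at least one of these ends which meets $Y'$. The
total number of borders has therefore decreased, which proves the claim.

Now take any segment of consecutive elements of $\mathcal B$ and a minimizer of
$b$ on it. By the claim, all minimizers of $a$ on the segment are within two
steps of this element. Removing at most five consecutive elements thus leaves at
most two segments, and the minimum of $a$ is strictly larger on each. By
induction, $|\mathcal B|\le5\cdot2^{K+k+1}$.
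\end{proof}

\subsection{Decreasing The Connectivity Of Cones}

We now choose a minor on each part. The context of this minor need not agree
with the position of the part in the order, and the next proof uses this freedom.

\begin{lemma}\label{lem:consume}
Let $M=(X,r)$ be connected and let $Z\subseteq X$ be a nonempty set for which
$\kappa_M(Z)$ is bounded. Then $Z$ has a tame partition in which each part $Z'$
carries a connected minor $M''$ with the following property. If a cone $Y$
splits $Z'$ and $Y\cap X\not\subseteq Z'$, then $\kappa_{M''}(Y)<\kappa_M(Y)$.
\end{lemma}

\begin{proof}
Call a node $v$ \emph{bad} if $Y_v$ meets $X$ and every minor $M'$ on
$Y_v\cap X$ has $\kappa_{M'}(Z)>0$. By Lemma~\ref{lem:minor}(c), at most
$\kappa_M(Z)$ bad nodes have pairwise disjoint cones. So a bounded number of
paths from the root to leaves cover all bad nodes. Cut $Z$ along these paths,
using at least one path.

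For each cell $L$ which meets $Z$, choose a minor $M'$ on $L\cap X$ with
$\kappa_{M'}(Z)=0$. It exists because $L$ is a singleton or the cone of a node
which is not bad. The set $Z\cap L$ is a union of components of $M'$, and we
replace it with the list of these components. The resulting partition is tame.
On each component $Z'$ we take any minor $M''$ of $M'$.

Suppose that a cone $Y$ splits $Z'$ and that $U=(Y\cap X)\setminus Z'$ is
nonempty. Since $Y$ splits the cell $L$, it is contained in $L$. Additivity over
components gives $\kappa_{M'}(Y)=\kappa_{M''}(Y)+\kappa_{M'}(U)$.
Lemma~\ref{lem:minor}(b), applied to $U\subseteq Y\cap X$, gives
\[
\kappa_M(Y)-\kappa_{M'}(Y)\ge\kappa_M(U)-\kappa_{M'}(U).
\]
Together these yield $\kappa_M(Y)-\kappa_{M''}(Y)\ge\kappa_M(U)$. This number is
positive, because $M$ is connected and $\emptyset\ne U\ne X$.
\end{proof}

\subsection{The Construction}

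\begin{proof}[Proof of Theorem~\ref{thm:dealt}]
Let $M=(X,r)$ be connected with $\lw(M)\ge1$. Take the partition from
Lemma~\ref{lem:tame} and refine each part by Lemma~\ref{lem:consume}. For some
bounded $c_0\ge1$, the result has width at most $c_0$ and every cone has at most
$c_0$ runs. The parts are low, so their minors $M''$ satisfy
$\lw(M'')<\lw(M)$.

We show by induction on $\lw(M)$ that every connected system has an order of
width at most $3c_0\lw(M)$ in which $Y\cap X$ is a union of at most
$c_0^{\kappa_M(Y)}$ intervals for each cone $Y$. If $\lw(M)=0$, then $X$ is a
singleton. Otherwise, we concatenate the orders obtained for the minors on the
parts of the above partition.

A prefix of this order has the form $P\cup A$, where $P$ is a prefix of the
partition and $A$ is a prefix of the next part $Z'$. We have
$\kappa_M(Z')\le2c_0$, so Lemma~\ref{lem:minor}(b) gives
\[
\kappa_M(P\cup A)\le c_0+2c_0+\kappa_{M''}(A)\le3c_0\lw(M).
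\]
Now let $Y$ be a cone. If $Y$ does not split $X$, there is at most one interval.
If $Y\cap X$ lies in one part, the bound follows by induction from
$\kappa_{M''}(Y)\le\kappa_M(Y)$. In the remaining case $\kappa_M(Y)\ge1$, and
every part split by $Y$ has $\kappa_{M''}(Y)\le\kappa_M(Y)-1$. Each of the at
most $c_0$ runs then contributes at most $c_0^{\kappa_M(Y)-1}$ intervals. This
completes the induction.

For the function $\kappa$ in the theorem, apply this section with $2k$ in place
of $k$ to the system $M=(V,\kappa)$, which has $\kappa_M=2\kappa$. List its
components as above and order each of them by the inductive statement. By
additivity over components, the width with respect to $\kappa$ is at most
$3c_0\lw(\kappa)$. Each cone has boundedly many runs in the list, and each run
contributes at most $c_0^{2k}$ intervals.
\end{proof}

\section{Deciding Constant Width}\label{sec:decide}

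\begin{proof}[Proof of Theorem~\ref{thm:width}]
Compute $\mathit{valid}$, $\theta$ and $q$ from Fact~\ref{fact:enc}. Let $c$ be
the number from Theorem~\ref{thm:dealt} for $k=q$.

\paragraph{Describing orders}
A \emph{layout} labels each node $v$ with a list of at most $c$ nonempty words.
These words use one symbol for $v$ itself and one symbol for each position in
the list of each child, and every symbol occurs exactly once in the list. There
are finitely many possible labels. Expanding the symbols from the leaves upwards
turns the words at $v$ into sequences of nodes which partition $Y_v$. The
concatenation of the sequences at the root is an order of all nodes. Every order
in which each cone is a union of at most $c$ intervals arises in this way, if we
let the words at $v$ describe the maximal intervals of $Y_v$.

The order is definable from the layout in monadic second order logic. For nodes
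$x$ and $y$, we follow upwards the indices of the words which contain them. We
compare them at the first node where they lie in one word, or in the list at the
root if there is no such node.

\paragraph{Counting subfunctions}
We identify assignments to a set of nodes $A$ with subsets of $A$. Two sets
$S,S'\subseteq A$ give the same subfunction if and only if
$\theta(S\cup Z)\leftrightarrow\theta(S'\cup Z)$ holds for every $Z$ disjoint
from $A$. Call $S$ \emph{canonical} if it is the lexicographically least set in
its class with respect to the preorder of the tree. This is definable, and there
are exactly $\sub_{f_T}(A)$ canonical sets.

Let $\mathit{sep}(E,A)$ state that distinct canonical sets have distinct
intersections with $E$. It implies $\sub_{f_T}(A)\le2^{|E|}$. Conversely, it
holds for some $E$ with $|E|<\sub_{f_T}(A)$. Indeed, as long as two canonical
sets agree on $E$, we can add a node which increases the number of distinct
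intersections.

\paragraph{The sentence}
Consider the following sentence $\Psi$ of cost monadic logic:
\[
\mathit{valid}\ \to\ \exists\text{ layout }\ \forall\text{ prefix }A\ \
\exists E\ \bigl(|E|\le N\wedge\mathit{sep}(E,A)\bigr).
\]
If $\Psi$ holds in all trees for some $N$, then every \F{} has OBDD width at
most $2^N$. Conversely, suppose that the OBDD width is always at most $b_0$, and
let $T$ be a valid tree. By Lemma~\ref{lem:hessian}, the function
$\lambda_{f_T}$ is at most $q$ on cones, and $\lw(\lambda_{f_T})\le b_0$.
Theorem~\ref{thm:dealt} provides a layout whose prefixes $A$ satisfy
$\lambda_{f_T}(A)\le cb_0$. By Lemma~\ref{lem:hessian} again, $\Psi$ holds in
$T$ with $N=2^{2^{2^{cb_0}}}$. So the OBDD width is bounded if and only if
$\Psi$ is bounded, which is decidable by Fact~\ref{fact:cost}.

\paragraph{Building the diagram}
For fixed $N$, the sentence $\Psi$ is an ordinary monadic second order sentence,
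and its validity on finite trees is decidable. In the positive case we can thus
find a suitable $N$ by search, and we set $b=2^N$. Given $G$, we compute its
encoding and find a witnessing layout by dynamic programming with a fixed tree
automaton. We then build the complete OBDD level by level, storing one
assignment for each node. Each level needs $O(b^2)$ tests for equality of
subfunctions, and each test evaluates a fixed formula on $T$ in linear time.
\end{proof}

\section{Undecidability Of Linear Size}\label{sec:undec}

\subsection{A Product Inequality}

A \emph{gadget} is a boolean function with a nonempty set of distinguished
variables, called \emph{ports}, such that the function depends on each port and
is nondecreasing in it. We define
\[
s(f)=\min_\pi\sum_{x\text{ a port of }f}n_x(f,\pi).
\]
Each summand is at least one. Let $g\circ f$ be obtained by substituting
disjoint copies of $f$ for the ports of $g$. It is a gadget whose ports are the
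ports of the copies. \citet{SWW96} proved that depth first orders are optimal
for read-once formulas with binary gates. The next lemma is in the same spirit.
It shows that interleaving the copies does not save nodes at the ports.

\begin{lemma}\label{lem:product}
All gadgets $f$ and $g$ satisfy $s(g\circ f)\ge s(g)\,s(f)$.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_e$ be the ports of $g$ and let $f_1,\dots,f_e$ be the copies of
$f$. Fix an order $\pi$ for $g\circ f$, and write $\pi$ also for its
restrictions. For a choice $\mathbf x=(x_1,\dots,x_e)$ of one port from each
copy, let $\pi_{\mathbf x}$ be the order for $g$ in which $u_i$ takes the place
of $x_i$. We claim that
\begin{equation}\label{eq:product}
n_{x_i}(g\circ f,\pi)\ge n_{u_i}(g,\pi_{\mathbf x})\cdot n_{x_i}(f_i,\pi).
\end{equation}
For each $j\ne i$, assign constants to the other variables of $f_j$ so that it
becomes the variable $x_j$. This does not increase the left side. The
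subfunctions just before $x_i$ now have the form $g'[u_i:=f']$, where $g'$ and
$f'$ range independently over the subfunctions of $g$ just before $u_i$ and of
$f_i$ just before $x_i$.

Suppose that $g'$ depends on $u_i$ and $f'$ depends on $x_i$. By monotonicity,
assigning the variables of $g'$ other than $u_i$ turns $g'[u_i:=f']$ into a
constant or into $f'$, and the latter happens for some assignment. So
$g'[u_i:=f']$ depends on $x_i$ and determines $f'$. Since $f'$ takes both
values, it determines $g'$ as well. This proves \eqref{eq:product}.

Choose the ports $x_i$ independently at random, with probabilities proportional
to $n_{x_i}(f_i,\pi)$. Each normalizing sum is at least $s(f)$. Divide
\eqref{eq:product} by $n_{x_i}(f_i,\pi)$ and take expectations to get
\[
\mathbb E\,n_{u_i}(g,\pi_{\mathbf x})\le
\frac1{s(f)}\sum_{x\text{ a port of }f_i}n_x(g\circ f,\pi).
\]
The left sides sum to at least $s(g)$, which proves the lemma.
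\end{proof}

\subsection{Testing The Variable Order}

Consider a set of \emph{point variables}, which will not be ports. In an order
of them, a \emph{gap} is a place between two consecutive variables. A pair of
distinct variables \emph{covers} the gaps between them.

\begin{definition}
A \emph{test} consists of a nonempty set $\mathcal E$ and a set $\mathcal I$ of
pairs of distinct point variables. An order \emph{passes} the test if every pair
in $\mathcal E$ covers a gap which is not covered by any pair in $\mathcal I$.
The gadget of the test is
\[
\bigwedge_{e=(x,y)\in\mathcal E}
\maj\bigl(\alpha_e,x,\maj(\beta_e,y,\gamma_e)\bigr)\ \wedge
\bigwedge_{(x,y)\in\mathcal I}(x\leftrightarrow y),
\]
where $\maj$ is the majority function and $\alpha_e,\beta_e,\gamma_e$ are new
variables which serve as the ports.
\end{definition}

The conjunct of $e$ equals $\alpha_e\wedge\beta_e\wedge\gamma_e$ if $x=y=0$, and
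$\alpha_e\vee\beta_e\vee\gamma_e$ if $x=y=1$. It is true whenever its three
ports are true.

\begin{lemma}\label{lem:test}
If the gadget of a test has an OBDD in which each port labels at most one node,
then the order of the point variables in this OBDD passes the test.
\end{lemma}

\begin{proof}
Fix $e=(x,y)\in\mathcal E$ and set the ports of all other pairs to $1$. Let
$u_1,u_2,u_3$ be the ports of $e$ in the order of the OBDD. We consider two
subfunctions just before $u_2$. For $g_0$, set $u_1=1$ and the earlier point
variables to $0$. For $g_1$, set $u_1=0$ and the earlier point variables to $1$.
If the later point variables are $0$, then $g_0$ becomes $u_2\wedge u_3$. If
they are $1$, then $g_1$ becomes $u_2\vee u_3$. Both subfunctions depend on
$u_2$, so $g_0=g_1$.

Hence $g_1$ becomes $u_2\wedge u_3$ when the later point variables are $0$. No
pair in $\mathcal I$ has its variables on opposite sides of $u_2$, since the
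result would then be $0$. The result would be $u_2\vee u_3$ if $x$ and $y$ both
preceded $u_2$, and $0$ if they both followed it. So $u_2$ lies in a gap which
is covered by $e$ and by no pair in $\mathcal I$.
\end{proof}

\subsection{Comparing Two Words}

An instance of the Post correspondence problem is a finite list of \emph{tiles},
each a pair of nonempty words over $\{1,2\}$. A nonempty sequence of tiles
$\sigma$ gives a top word and a bottom word by concatenation. It is a
\emph{solution} if these words are equal. Existence of a solution is undecidable
\citep{P46}.

Append the letter $3$ to both words and replace every letter with a block of six
positions. We number the positions $1,\dots,m$ on the top and $1,\dots,m'$ on
the bottom. In the block of a top letter $a$, the position $2a-1$ of the block is
\emph{open}. In the block of a bottom letter $a$, the positions $2b-1$ for
$b\in\{1,2,3\}\setminus\{a\}$ are open. All other positions are \emph{closed}.
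Open positions are odd, and $\sigma$ is a solution if and only if no position is
open on both sides.

We take point variables $x_0,\dots,x_m$ and $y_0,\dots,y_{m'}$, identifying
$x_0$ with $y_0$ and $x_1$ with $y_1$. The \emph{top edge} $i$ is the pair
$(x_{i-1},x_i)$ and the \emph{bottom edge} $i$ is $(y_{i-1},y_i)$. We use nine
tests.
\begin{itemize}
\item For each side and each residue $j$ modulo $4$, let $\mathcal E$ contain
the edges of this side whose index is congruent to $j$ modulo $4$. Let
$\mathcal I$ contain the edges of both sides whose index has the parity opposite
to $j$.
\item In the ninth test, $\mathcal E=\{(x_0,x_m)\}$, and $\mathcal I$ contains
the edges at the closed positions of both sides.
\end{itemize}
The nine gadgets share the point variables and have disjoint ports. The gadget
$g_\sigma$ has nine additional variables $z_1,\dots,z_9$. Its value is that of
the $j$-th gadget for the least $j$ with $z_j=1$, and $0$ if there is no such
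$j$. Its ports are the ports of the nine gadgets.

\begin{lemma}\label{lem:solution}
If $\sigma$ is a solution and $g_\sigma$ has $e$ ports, then
$s(g_\sigma)\ge e+1$.
\end{lemma}

\begin{proof}
Otherwise there is an OBDD in which every port labels one node. By assigning the
variables $z_j$ and applying Lemma~\ref{lem:test}, we see that one order $<$
passes all nine tests. We have $m=m'$.

By the first eight tests, each of two consecutive edges on the same side covers
a gap not covered by the other. They therefore leave their common variable in
opposite directions. So the sequences $(x_i)$ and $(y_i)$ are monotone, and they
have the same direction because they share their first edge. Reversing the order
does not affect the tests, so we may assume that both are increasing.

We claim that
\begin{equation}\label{eq:lock}
y_{i-1}<x_i\quad\text{and}\quad x_{i-1}<y_i\qquad\text{for }1\le i\le m.
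\end{equation}
This holds for $i=1$. For $i\ge2$, the top edge $i$ covers a gap not covered by
the bottom edge $i-1$. This gap follows $x_{i-1}$, which follows $y_{i-2}$ by
induction. So it must follow $y_{i-1}$, and it precedes $x_i$. The second
inequality is symmetric.

The ninth test gives a gap between $x_0$ and $x_m$ which no closed edge covers.
It is covered by an open top edge $i$. As $i$ is odd and $m$ is even, we have
$i<m$. By \eqref{eq:lock}, the gap lies between $y_0$ and $y_{i+1}$, so it is
covered by an open bottom edge $j\le i+1$. Again $j<m$, and
$x_{i-1}<y_j<x_{j+1}$ gives $i\le j+1$. Both indices are odd, so $i=j$. This
position is open on both sides, a contradiction.
\end{proof}

\begin{lemma}\label{lem:nonsolution}
There is an absolute constant $d$ such that if $\sigma$ is not a solution, then
$g_\sigma$ has an OBDD in which every port labels one node and every variable
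labels at most $d$ nodes.
\end{lemma}

\begin{proof}
Start the order with $z_1,\dots,z_9$ and sort the point variables by their
indices. The ports go into \emph{slots}, which are numbered by integers. Slot $i$
comes after all smaller slots and all point variables of index less than $i$,
and before the other point variables. For an edge of index $i$ in one of the
first eight tests, put $\alpha$, $\beta$ and $\gamma$ into the slots $i-2$, $i$
and $i+2$. For the ninth test, choose a position $i$ open on both sides and use
the slots $0$, $i$ and $m+1$. Within a slot, the ports named $\gamma$ come first.

Consider one test. Each majority conjunct is read in the order
$\alpha,x,\beta,y,\gamma$. No port of this test lies between the two variables
of a pair in $\mathcal I$, or between two variables of a majority conjunct other
than its own. Just before a port, every other conjunct is therefore either
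untouched or fully assigned. If the subfunction depends on the port, the fully
assigned conjuncts are true. The conjunct of the port must then equal
$\maj(\alpha,x,\maj(\beta,y,\gamma))$, $\maj(\beta,y,\gamma)$ or $\gamma$,
according to whether the port is $\alpha$, $\beta$ or $\gamma$. So there is only
one such subfunction.

After any prefix, the number of partially assigned conjuncts is at most an
absolute constant, and each has at most five variables. The number of
subfunctions is thus also at most an absolute constant. We obtain the required
diagram by placing the reduced OBDDs of the nine gadgets below nine nodes which
test $z_1,\dots,z_9$.
\end{proof}

\subsection{The Formula}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
We represent $g_\sigma$ by a labeled tree. Its spine is a path with an initial
vertex followed by one vertex for each position. The positions are listed tile
by tile, the top before the bottom, and the two blocks of the letter $3$ count
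as a final tile. Each of these vertices is labeled with its tile, its side and
its offset in the tile. The label sequences of spines form a regular language.
Each variable of $g_\sigma$ is a leaf labeled with its role. The variables
$x_0,x_1,z_1,\dots,z_9$ and the ports of the ninth test are attached to the
initial vertex. The other point variables and the ports of the edges are
attached to their positions.

The nine tests refer only to the labels, to consecutive positions on one side,
and to indices modulo $4$. So one formula, independent of $\sigma$, expresses
that $g_\sigma$ is true under the assignment given by a set of vertices.

A \emph{network} is built recursively from such a tree by attaching further
networks, through their initial vertices, to some of its ports. Different
gadgets may use different sequences $\sigma$. The \emph{inputs} of a network are
its variable vertices with nothing attached. A network computes a function of
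its inputs by substitution. Let $\varphi(X)$ state that the graph is a network
and that there is a set $S$ such that
\begin{itemize}
\item $S$ agrees with $X$ on the inputs,
\item a port with an attached gadget is in $S$ exactly if that gadget is true
under $S$, and
\item the gadget at the root is true under $S$.
\end{itemize}
We give the root a label of its own and then remove all labels. To do so, number
them from $1$ and attach $\ell+1$ new leaves to each vertex with label $\ell$.
The original vertices are now exactly the non-leaves, and their labels remain
definable. We get an \MSO{} formula over unlabeled graphs. If $G$ represents a
network, then \F{} is the function of the network, and otherwise it is
constantly false.

Suppose that there is no solution. Take the OBDD from
Lemma~\ref{lem:nonsolution} for the gadget at the root. For every port with an
attached network, replace its unique node with the recursively constructed OBDD
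of that network. The result is ordered, and each variable labels at most $d$
nodes. This proves~(a).

Suppose that $\sigma$ is a solution, and let $e\ge3$ be the number of ports of
$g_\sigma$. The $h$-fold composition $g_\sigma\circ\dots\circ g_\sigma$ is the
function of a network represented by a tree with $O(e^h)$ vertices. By
Lemmas~\ref{lem:product} and~\ref{lem:solution}, each of its OBDDs has at least
$(e+1)^h$ nodes. This proves~(b) for every positive
$\varepsilon<\log(e+1)/\log e-1$, where $e$ still denotes the number of ports.
\end{proof}

\section{Additional Notes}\label{sec:notes}

\subsection{Other Logics And Structures}

The decision procedure uses graphs only through the tree encoding of
Fact~\ref{fact:enc}. It therefore applies also to \MSO{} with modulo counting,
and to formulas without edge variables on graphs of cliquewidth at most $w$,
with clique expressions as the encodings. It applies as well to lineages of
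monadic second order queries on relational instances of treewidth at most $w$,
whose decision variables are the facts of the instance. \citet{JS12} showed that
bounded OBDD width is equivalent to bounded circuit pathwidth. So it is
decidable whether these lineages have circuits of bounded pathwidth.

\subsection{The Role Of Completeness}

Width is sometimes defined for all OBDDs as the largest number of nodes with the
same label. By Theorem~\ref{thm:size}, boundedness of this quantity is
undecidable. The decidable and the undecidable problem thus differ only in
whether a path may skip a variable at no cost.

\subsection{Effective Syntax}

One might hope for a syntactic fragment of \MSO{} which captures the formulas
with OBDDs of linear size. There is no recursively enumerable set $\mathcal S$
such that a formula has OBDDs of linear size on trees exactly if it is
equivalent on trees to a member of $\mathcal S$. Equivalence on trees is
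decidable, so by Theorem~\ref{thm:size} such a set would let us enumerate the
unsolvable instances of the Post correspondence problem. For constant width,
Theorem~\ref{thm:width} provides a decidable set with this property.

\section{Conclusion}\label{sec:conclusion}

\citet{KM26} showed that Courcelle's theorem does not extend to OBDDs for all
\MSO{} formulas. We have determined how far the formulas for which it does
extend can be recognized. On graphs of bounded treewidth, constant width of
complete OBDDs is decidable and such diagrams can be constructed in polynomial
time. Linear size cannot be recognized even on trees.

Our procedure relies on the decidability of cost monadic logic, and we have not
analyzed its complexity when the input is given as a tree automaton. It also
does not tell how fast the width grows when it is unbounded. We do not know
whether the worst-case width must then be $\Omega(\log n)$. Finally, it would be
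interesting to know whether linear size remains undecidable for free binary
decision diagrams, where different paths may use different variable orders.

\end{document}
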